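# STRICT MONOTONICITY IN PRIMAL-DUAL INTERIOR-POINT ALGORITHMS BY PROJECTIVE STEPS

Claude

*Autonomous unpublished manuscript*

### Abstract

Mizuno, Todd and Tunçel gave primal-dual algorithms for linear programming that strictly improve both objective values at every iteration. With $n$ variables, these reduce the duality gap from $2^t$ to $2^{-t}$ in $O(nt)$ iterations in the wide neighborhood of the central path and in $O(\sqrt n\,t)$ iterations in the narrow one. We introduce a modified Newton step for which the product of the two improvements is given by an exact identity. With it we lower the first bound to $O(\sqrt r\,\ell^{5/2}(t+\ell))$, where $r=\min\{m,n-m\}+1$ for $m$ equations and $\ell=\ln(4n/r)$. This is $O(\sqrt n\,t)$ for all $t\ge1$, and of smaller order when $r=o(n)$. In the narrow neighborhood we keep the bound $O(\sqrt n\,t)$ and reduce each of the two objective errors by a factor $1-\Omega(1/n)$ per iteration. Only the smaller initial error needs to be at most $2^t$. We assume exact arithmetic, a feasible start in a neighborhood of fixed width, and nonconstant objectives. The narrow-neighborhood result extends to cones with a logarithmically homogeneous self-concordant barrier.

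**Keywords:** Linear programming, conic programming, interior-point methods, monotonicity, leverage scores.

## 1 Introduction

A primal-dual algorithm can reduce the duality gap while making one of the two objective values worse. Mizuno, Todd and Tunçel [MTT92] asked whether this can be prevented without giving up the best iteration bound. Their Theorem 4.1 provides algorithms that are strictly monotone in both objectives. These take $O(nt)$ iterations in the one-sided infinity neighborhood and $O(\sqrt n\,t)$ iterations in the two-norm neighborhood. For primal algorithms, monotonicity had been obtained earlier by Anstreicher [An86, An91].

The bounds known without monotonicity have since improved. Ai and Zhang [AZ05] reached $O(\sqrt n\,t)$ in a wide neighborhood. Lee and Sidford [LS19] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors, and van den Brand, Lee, Sidford and Song [BLSS20] gave a primal-dual method of this kind. We know of no corresponding improvement for algorithms that are strictly monotone in both objectives. Recording the best primal and dual points seen so far does not provide one, since that pair may stall and may leave the neighborhood.

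The algorithms of [MTT92] obtain monotonicity by reducing the centering parameter. We instead keep the right-hand side of the Newton system, change the way it is split into orthogonal primal and dual parts, and restore feasibility by rescaling each new point. For a suitable splitting both objectives improve, and the product of the improvements is known exactly (Lemma 3.1). Estimates that use only the orthogonality of the two parts remain valid.

This strengthens the theorem of [MTT92] in three ways, with the same starting points and neighborhoods (Theorem 4.1).

- The wide-neighborhood bound falls from $O(nt)$ to $O(\sqrt r\,\ell^{5/2}(t+\ell))$. Thus the Lee–Sidford bound is attained, up to logarithmic factors, with strict monotonicity.
- Monotonicity becomes quantitative. In the narrow neighborhood each objective error is multiplied by at most $1-\Omega(1/n)$ at every iteration. In the wide neighborhood the factor is $1-\Omega(1/(r\ell^5))$ after an initial phase.
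- The iteration bounds depend on the smaller of the two initial errors, rather than on their sum.

Our algorithms use different step sizes and different affine-scaling components in the two spaces, so they lie outside the one-parameter family of [MTT92]. The wide-neighborhood algorithm also computes leverage scores at each iteration. In Section 5 we show that the order $1/n$ is best possible along the classical directions, and we treat general cones.

Several ingredients come from earlier work. Restoring feasibility by rescaling goes back to Karmarkar [Ka84], and Todd and Ye [TY90] gave a primal-dual projective algorithm. Hildebrand [Hi19] developed a projective theory of barriers, with distances based on cross-ratios. Aiming at prescribed complementarity products is the target-following idea; see [JRTV96]. Our weights are a variant of the regularized Lewis weights of [LS19, BLSS20], and the use of two norms to control them is also taken from those papers. The new elements are the splitting, its identity, and the monotone algorithms they yield.

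## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

The set $\mathcal F_0$ of feasible pairs $(x,s)>0$ is assumed nonempty. As in [MTT92], we exclude constant objectives: $b\ne0$ and $c\notin\operatorname{range}A^T$. In particular $1\le m\le n-1$. Arithmetic is exact.

Products, quotients, powers, logarithms and absolute values of vectors are taken componentwise. We write $e$ for the vector of ones, and $X,S,Z$ for the diagonal matrices of $x,s,z$. The norm $\|\cdot\|$ is Euclidean, and $\|h\|_z^2:=\sum_jz_jh_j^2$ for $z>0$.

For a feasible pair, define the gap and the two errors by

$$
g:=x^Ts,\qquad E_P:=c^Tx-\mathrm{opt},\qquad E_D:=\mathrm{opt}-b^Ty,
$$

where $\mathrm{opt}$ is the optimal value. Then $E_P,E_D\ge0$ and $g=E_P+E_D$. If $x^+$ and $(y^+,s^+)$ satisfy the equality constraints, the improvements in the objectives are

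$$
\Delta_P:=c^Tx-c^Tx^+=g-s^Tx^+,\qquad \Delta_D:=b^Ty^+-b^Ty=g-x^Ts^+. \tag{1}
$$

With $\mu:=g/n$ and $\beta\in(0,1)$, the wide and narrow neighborhoods are

$$
\begin{aligned}
\mathcal N_\infty^-(\beta)&:=\{(x,s)\in\mathcal F_0: xs\ge(1-\beta)\mu e\},\\
\mathcal N_2(\beta)&:=\{(x,s)\in\mathcal F_0:\|xs-\mu e\|\le\beta\mu\}.
\end{aligned}
$$

Given $(x,s)\in\mathcal F_0$, let $D:=X^{1/2}S^{-1/2}$ and

$$
v:=D^{-1}x=Ds,\qquad\text{so that } \|v\|^2=g. \tag{2}
$$

Let $U$ be the null space of $AD$, and let $h_U$ and $h_\perp$ be the projections of a vector $h$ onto $U$ and $U^\perp$. Our assumptions on $c$ and $b$ say that $v_U\neq0$ and $v_\perp\ne0$.

The *ratio* of a vector $d\in\mathbb R^n$ is $\rho:=1+v^Td/g$. A *splitting* of $d$ is a pair $(p,q)$ with $p+q=d$ and $p^Tq=0$. Its *trial point* is

$$
\tilde x:=D(v+p),\qquad \tilde s:=D^{-1}(v+q).
$$

Every splitting satisfies

$$
\tilde x^T\tilde s=\rho g,\qquad \tilde x\tilde s=xs+vd+pq. \tag{3}
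$$

The Newton step towards the products $xs+vd$ corresponds to the splitting $(d_U,d_\perp)$.

## 3 Monotonicity

Only the Newton splitting has a trial point that satisfies the equality constraints. More splittings become available if we ask only that positive multiples of $\tilde x$ and $\tilde s$ satisfy them.

Let $d$ have ratio $\rho>0$ with $\rho\ne1$. Put

$$
\omega:=\|v_U\|/\|v_\perp\|,\qquad u:=\omega^{-1}v_U-\omega v_\perp .
$$

Then $u^Tv=0$ and $\|u\|^2=g$, and $u,v$ span the same plane as $v_U,v_\perp$. Write

$$
d=(\rho-1)v+\chi u+h,\qquad h^Tv=h^Tu=0.
$$

With $\Gamma:=\sqrt{(\rho-1)^2+\chi^2}$, define

$$
\xi:=\frac{\Gamma-\chi}{1+\rho}>0,\qquad \eta:=\frac{\Gamma+\chi}{1+\rho}>0,\qquad\text{so that}\quad \xi\eta=\Big(\frac{1-\rho}{1+\rho}\Big)^2. \tag{4}
$$

Finally, set

$$
\begin{aligned}
p&:=h_U+\tfrac{\rho-1}{2}\,v-\tfrac{1+\rho}{2}\,\xi u, &\qquad \pi_P&:=\tfrac{1+\rho}{2}(1+\omega\xi),\\
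q&:=h_\perp+\tfrac{\rho-1}{2}\,v+\tfrac{1+\rho}{2}\,\eta u, & \pi_D&:=\tfrac{1+\rho}{2}(1+\eta/\omega).
\end{aligned}
$$

The *projective step* for $d$ moves to

$$
x^+:=D(v+p)/\pi_P,\qquad s^+:=D^{-1}(v+q)/\pi_D .
$$

It requires one factorization and two projections, those of $v$ and $d$.

**Lemma 3.1.**

*(a) The pair $(p,q)$ is a splitting of $d$, with $p\in U+\mathbb Rv$ and $q\in U^\perp+\mathbb Rv$.*

*(b) The points $x^+$ and $s^+$ satisfy the equality constraints.*

*(c) We have $\Delta_P>0$ and $\Delta_D>0$. With $g^+:=(x^+)^Ts^+$,*

$$
\Delta_P\Delta_D=\frac{(1-\rho)^2}{4\rho}\,g\,g^+,\qquad 0<g^+\le g\min\{\rho,1/\rho\}. \tag{5}
$$

**Proof:** (a) Since $\frac{1+\rho}2(\eta-\xi)=\chi$, we have $p+q=d$. The vector $h$ is orthogonal to $v_U$ and $v_\perp$, and hence so are $h_U$ and $h_\perp$. Thus $h_U,h_\perp,u,v$ are mutually orthogonal, and (4) gives

$$
p^Tq=\tfrac g4\big((\rho-1)^2-(1+\rho)^2\xi\eta\big)=0.
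$$

The inclusions hold because both subspaces contain $v_U$ and $v_\perp$.

(b) We have

$$
v+p=h_U+\tfrac{1+\rho}2(v-\xi u),\qquad v+q=h_\perp+\tfrac{1+\rho}2(v+\eta u). \tag{6}
$$

Hence $(v+p)_\perp=\pi_Pv_\perp$ and $(v+q)_U=\pi_Dv_U$. It follows that $D^{-1}(x^+-x)\in U$ and $D(s^+-s)\in U^\perp=\operatorname{range}(DA^T)$.

(c) By (6), $s^Tx^+=g/(1+\omega\xi)$ and $x^Ts^+=g/(1+\eta/\omega)$. So (1) gives

$$
\Delta_P=\frac{g\,\omega\xi}{1+\omega\xi}>0,\qquad \Delta_D=\frac{g\,\eta/\omega}{1+\eta/\omega}>0 .
$$

By (4) their product is $g^2(1-\rho)^2/(4\pi_P\pi_D)$, and by (3) we have $g^+=\rho g/(\pi_P\pi_D)$. This proves the identity. The bound on $g^+$ follows from

$$
\pi_P\pi_D\ge\Big(\tfrac{1+\rho}2\Big)^2\big(1+\sqrt{\xi\eta}\big)^2=\max\{1,\rho\}^2. \qquad\square
$$

Observe that the step makes progress even when $\rho>1$, where the Newton step would increase the gap.

To combine several steps, consider two feasible pairs with gaps $g,g'>0$. Suppose the second improves on the first by $P\ge0$ in the primal objective and by $Q\ge0$ in the dual objective. Define their *separation* $T\ge0$ by

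$$
\sinh^2T=\frac{PQ}{gg'} .
$$

The right-hand side is a cross-ratio of the four objective values. By (5), a projective step has separation exactly $\frac12|\ln\rho|$. The next lemma is a form of the reverse triangle inequality of Lorentzian geometry; we prove it directly.

**Lemma 3.2.** *Let pairs $0,1,2$ be feasible with positive gaps, each at least as good as its predecessor in both objectives. Then their separations satisfy $T_{02}\ge T_{01}+T_{12}$.*

**Proof:** Let the successive improvements be $P_1,Q_1$ and $P_2,Q_2$. Since $g_0=g_1+P_1+Q_1$ and $g_2=g_1-P_2-Q_2$,

$$
\cosh^2T_{01}=\frac{(g_1+P_1)(g_1+Q_1)}{g_0g_1},\qquad \cosh^2T_{12}=\frac{(g_1-P_2)(g_1-Q_2)}{g_1g_2}.
$$

The addition formula and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
g_1\sqrt{g_0g_2}\,\sinh(T_{01}+T_{12})
&=\sqrt{P_1(g_1-P_2)}\sqrt{Q_1(g_1-Q_2)}+\sqrt{P_2(g_1+P_1)}\sqrt{Q_2(g_1+Q_1)}\\
&\le g_1\sqrt{(P_1+P_2)(Q_1+Q_2)}\\
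&=g_1\sqrt{g_0g_2}\,\sinh T_{02}. \qquad\square
\end{aligned}
$$

**Theorem 3.1.** *Let $(x^k,s^k)\in\mathcal F_0$, $k=0,1,\dots$, be generated by projective steps with ratios $\rho_0,\rho_1,\dots$. Then both objective values are strictly monotone. For $i<k$ and $T:=\frac12\sum_{j=i}^{k-1}|\ln\rho_j|$,*

$$
E_P^k\le\frac{E_P^i}{\cosh^2T},\qquad E_D^k\le\frac{E_D^i}{\cosh^2T},\qquad g_k\le\frac{\min\{E_P^i,E_D^i\}}{\sinh^2T}.
$$

*In particular, a single step with ratio $\rho$ multiplies each error by at most $1-\big(\frac{1-\rho}{1+\rho}\big)^2$.*

**Proof:** Lemmas 3.1 and 3.2 give strict monotonicity and

$$
(E_P^i-E_P^k)(E_D^i-E_D^k)\ge g_ig_k\sinh^2T.
$$

The second factor is at most $g_i$, so $E_P^i\ge E_P^k+g_k\sinh^2T$. Now use $0\le E_P^k\le g_k$. The dual bounds follow in the same way. For a single step, $\cosh^2T=(1+\rho)^2/(4\rho)$. $\square$

It remains to choose $d$ so that the iterates stay in the neighborhood and $|\ln\rho|$ is large. For the wide neighborhood, set

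$$
r:=\min\{m,n-m\}+1,\qquad \ell:=\ln\frac{4n}r,\qquad \theta:=\frac1{4\ell},
$$

$$
\nu:=\frac{2r}\beta,\qquad \kappa:=\frac{\nu-r}n,\qquad \varepsilon:=\min\Big\{\frac\beta2,\frac\theta{100}\Big\},\qquad \alpha:=\frac{\varepsilon^{5/2}}{\sqrt\nu}.
$$

Since $2\le r\le n$, these satisfy

$$
\theta\le\tfrac14,\qquad \varepsilon\le\tfrac1{400},\qquad \alpha\le\tfrac{\varepsilon^2}{40},\qquad 1+\tfrac1\kappa\le\tfrac{2n}r . \tag{7}
$$

The *leverage scores* of an $n\times r$ matrix of rank $r$ are the diagonal entries of the orthogonal projector onto its range. They lie in $[0,1]$ and sum to $r$.

Suppose $m\le n-m$, and let $B:=[A^T\ \ c]$. Then $B$ has rank $r$ and $\operatorname{range}(DB)=U^\perp+\mathbb Rv$. For $z>0$ define

$$
\tau(x,s,z):=\big(\text{leverage scores of }Z^{-\theta/2}DB\big)+\kappa e .
$$

Thus $e^T\tau=\nu$, and $\tau$ is unchanged when $x$ or $s$ is multiplied by a positive number.

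If $m>n-m$, take for $B$ a basis of $\{x:Ax\in\mathbb Rb\}$ and use $D^{-1}$ in place of $D$ in the definition of $\tau$. Then $\operatorname{range}(D^{-1}B)=U+\mathbb Rv$, and the analysis is the same with $(x,p,U)$ and $(s,q,U^\perp)$ interchanged. We therefore write out only the first case.

We call $z>0$ *valid* for $(x,s)$ if $e^Tz=\nu$ and $f:=\tau(x,s,z)/z-e$ satisfies

$$
\|f\|_\infty\le\varepsilon,\qquad \|f\|_z\le\varepsilon^2 .
$$

**Algorithm A.** Given $(x,s)=(x^0,s^0)\in\mathcal N_\infty^-(\beta)$:

> $a:=x^0s^0$, $\ \lambda_*:=\min_ja_j/(2+2\kappa)$, $\ \lambda:=0$, $\ \pi:=1$, $\ z:=(\nu/n)e$.
>
> Repeat $z:=\tau(x,s,z)$ until $z$ is valid.
>
> While $x^Ts>2^{-t}$ do
>
> 1. $\lambda^+:=(\sqrt\lambda+\alpha\sqrt{\lambda+\lambda_*})^2$ and $\hat z:=(z+\tau(x,s,z))/2$;
> 2. compute the projective step for $d:=\pi(\lambda^+\hat z-\lambda z)/v$;
> 3. $z^+:=\hat z+pq/(\pi\lambda^+)$ and $\pi^+:=\pi/(\pi_P\pi_D)$;
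> 4. $(x,s,z,\lambda,\pi):=(x^+,s^+,z^+,\lambda^+,\pi^+)$.

The algorithm will maintain $xs=\pi(a+\lambda z)$ while $\lambda$ increases. Every step therefore has ratio greater than one, and the gap falls through the rescaling. Adding $\lambda z$ to the initial products also lets us start on the boundary of the neighborhood.

**Algorithm B.** Given $(x,s)=(x^0,s^0)\in\mathcal N_2(\beta)$:

> $\delta:=(1-\beta)/4$, $\ \rho:=1-\delta\beta/\sqrt n$.
>
> While $x^Ts>2^{-t}$, take the projective step for $d:=\big(\rho\delta(\mu e-xs)-(1-\rho)xs\big)/v$.

Here $d$ has ratio $\rho$.

## 4 Analysis

Lemmas 4.1–4.4 concern Algorithm A. The first collects familiar properties of leverage scores (compare [LS19, BLSS20]) in the form we need.

**Lemma 4.1.** *Let $C$ be an $n\times r$ matrix of rank $r$, and let $\sigma(w)$ be the vector of leverage scores of $\operatorname{diag}(\exp(w/2))\,C$.*

*(a) $\sigma(w)\le\exp(\max_jw_j-\min_jw_j)\,\sigma(0)$.*

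*(b) Let $z>0$, and suppose $\sigma\le Kz$ on the segment from $0$ to $w$. Then $h:=(\sigma(w)-\sigma(0))/z$ satisfies*

$$
\|h-\tfrac K2w\|_z\le\tfrac K2\|w\|_z .
$$

*Also, for each $j$ there is $K_j\in[0,K]$ with $|h_j-K_jw_j|\le K^{3/2}\|w\|_z$.*

**Proof:** If $C_j^T$ is row $j$ of $C$, then

$$
\sigma_j(w)=\exp(w_j)\,C_j^T\Big(\sum_i\exp(w_i)C_iC_i^T\Big)^{-1}C_j,
$$

which gives (a). The Jacobian of $\sigma$ is $\operatorname{diag}(\sigma)-N$, where $N_{ij}=\Pi_{ij}^2$ and $\Pi$ is the projector defining $\sigma$. The matrix $N$ is nonnegative with row sums $\sigma_j$, and it is positive semidefinite by the Schur product theorem. Hence

$$
0\preceq\operatorname{diag}(\sigma)-N\preceq\operatorname{diag}(\sigma).
$$

So the average $J$ of the Jacobian over the segment satisfies $0\preceq J\preceq KZ$. Since $h=Z^{-1}Jw$, the first inequality of (b) follows.

Let $K_j$ be the average of $\sigma_j/z_j$ over the segment. At each point of the segment, Cauchy–Schwarz and $\Pi_{ij}^2\le\sigma_i\sigma_j$ give

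$$
|(Nw)_j|\le\sqrt{\sigma_j}\Big(\sum_i\Pi_{ij}^2w_i^2\Big)^{1/2}\le\sigma_j\Big(\sum_i\sigma_iw_i^2\Big)^{1/2}\le K^{3/2}z_j\|w\|_z .
$$

Averaging proves the second inequality. $\square$

**Lemma 4.2.**

*(a) A valid $z$ satisfies $(1-\beta)\nu/n\le z_j\le2+2\kappa$ for all $j$.*

*(b) If $z$ is valid and $q\in U^\perp+\mathbb Rv$, then $|q_j|\le\sqrt{2z_j}\,\|q\|$ for all $j$.*

*(c) The initial loop of Algorithm A ends after $O(\ln(\nu\ell/\varepsilon))$ evaluations of $\tau$.*

**Proof:** (a) Since $\kappa\le\tau_j\le1+\kappa$,

$$
\frac\kappa{1+\varepsilon}\le z_j\le\frac{1+\kappa}{1-\varepsilon}.
$$

Now use $\kappa=(1-\beta/2)\nu/n$ and $\varepsilon\le\beta/2$.

(b) The same bounds and (7) give $\max_jz_j/\min_jz_j\le4n/r=\exp(\ell)$. Apply Lemma 4.1(a) with $C=Z^{-\theta/2}DB$ and $w=\theta\ln z$. It shows that the $j$th leverage score of $DB$ is at most $\exp(1/4)(1+\varepsilon)z_j\le2z_j$. As $q\in\operatorname{range}(DB)$, the number $q_j^2$ is at most this score times $\|q\|^2$.

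(c) We use a contraction argument as in Cohen and Peng [CP15]. By Lemma 4.1(a), the map $\ln z\mapsto\ln\tau(x,s,z)$ has Lipschitz constant $2\theta\le1/2$ in the maximum norm. All the vectors $z$ in the loop have sum $\nu$ and entries in $[\kappa,1+\kappa]$. So after $i$ updates, $\|\ln\tau-\ln z\|_\infty\le2^{-i}\ell$. Once this is at most $\varepsilon^2/(2\sqrt\nu)$, we have $\|f\|_\infty\le\varepsilon^2/\sqrt\nu$, and $z$ is valid. $\square$

The invariant of Algorithm A is

$$
(x,s)\in\mathcal F_0,\qquad xs=\pi(a+\lambda z),\qquad z\text{ is valid for }(x,s). \tag{8}
$$

It holds when the main loop begins. Under (8) we have $g=\pi(g_0+\nu\lambda)$ and $v^Td=\pi\nu(\lambda^+-\lambda)$. Hence the step is defined, with ratio

$$
\rho=\frac{g_0+\nu\lambda^+}{g_0+\nu\lambda}>1. \tag{9}
$$

We first bound the size of the step, and then show that it preserves (8).

**Lemma 4.3.** *Assume (8). Let $\bar p:=p/v$, $\bar q:=q/v$, $\phi:=pq/(\pi\lambda^+z)$ and $R:=(1+9\varepsilon)\varepsilon^2/2\le0.52\,\varepsilon^2$. Then*

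$$
\|\bar p\|_\infty\le\tfrac\varepsilon2+\varepsilon^2,\qquad \|\bar q\|_\infty\le\varepsilon^2,
$$

$$
\max\{\|\bar p\|_z,\|\bar q\|_z,\|\bar p-\bar q\|_z\}\le R,\qquad \max\{\|\phi\|_\infty,\|\phi\|_z\}\le\varepsilon^3 .
$$

**Proof:** Let $\Lambda:=\lambda+\lambda_*$. Lemma 4.2(a) gives $a\ge\lambda_*z$, so $v^2\ge\pi\Lambda z$. From the definition of $\lambda^+$,

$$
\lambda^+\le(1+\alpha)^2\Lambda,\qquad 0<\lambda^+-\lambda\le2\alpha\sqrt{\lambda^+\Lambda}.
$$

For any vector $h$ put $h':=h/\sqrt{\pi\lambda^+z}$. Then

$$
\|h'\|_z=\|h\|/\sqrt{\pi\lambda^+},\qquad |h/v|\le(1+\alpha)|h'|. \tag{10}
$$

Since $\hat z=z(e+f/2)$,

$$
|d'|\le\frac{|\lambda^+f/2+(\lambda^+-\lambda)e|}{\sqrt{\lambda^+\Lambda}} .
$$

We have $z^Tf=0$, so $f$ and $e$ are orthogonal in the inner product of $\|\cdot\|_z$. Using $\alpha^2\nu=\varepsilon^5$, we obtain

$$
\|d'\|_z^2\le(1+\alpha)^2\frac{\varepsilon^4}4+4\alpha^2\nu\le(1+\alpha)^2(1+8\varepsilon)^2\frac{\varepsilon^4}4,\qquad \|d'\|_\infty\le(1+\alpha)\frac\varepsilon2+2\alpha .
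$$

By (7), it follows that

$$
(1+\alpha)\|d'\|_z\le R,\qquad (1+\alpha)\|d'\|_\infty\le\tfrac\varepsilon2+0.1\,\varepsilon^2 .
$$

Because $(p,q)$ is a splitting, each of $\|p\|$, $\|q\|$ and $\|p-q\|$ is at most $\|d\|$. With (10), this gives the three bounds by $R$.

Lemmas 3.1(a) and 4.2(b) give $(1+\alpha)\|q'\|_\infty\le\sqrt2R\le0.74\,\varepsilon^2$. From $p'=d'-q'$ we then get $(1+\alpha)\|p'\|_\infty\le\varepsilon/2+\varepsilon^2$. The remaining claims follow from (10) and $\phi=p'q'$. $\square$

**Lemma 4.4.** *Every iteration of Algorithm A preserves (8).*

**Proof:** By Lemma 4.3, $\tilde x=x(e+\bar p)$ and $\tilde s=s(e+\bar q)$ are positive. So $(x^+,s^+)\in\mathcal F_0$ by Lemma 3.1(b), and (3) gives $x^+s^+=\pi^+(a+\lambda^+z^+)$. Also $e^Tz^+=\nu$, since $p^Tq=0$. The vector

$$
\zeta:=z^+/z-e=f/2+\phi
$$

satisfies $\|\zeta\|_\infty\le\varepsilon$ and $\|\zeta\|_z\le\varepsilon^2$. In particular $z^+\ge(1-\varepsilon)z>0$. It remains to prove the two norm bounds in the definition of validity.

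Up to a scalar factor, the new matrix in the definition of $\tau$ is $\operatorname{diag}(\exp(w/2))$ times the old one, where

$$
w:=\ln(e+\bar p)-\ln(e+\bar q)-\theta\ln(e+\zeta).
$$

Put $\hat w:=\bar p-\bar q-\theta f/2$. Since $|\ln(1+\varsigma)-\varsigma|\le\varsigma^2$ for $|\varsigma|\le1/2$,

$$
|w-\hat w|\le\bar p^2+\bar q^2+\theta(\zeta^2+|\phi|).
$$

Lemma 4.3 and (7) now give

$$
\|w-\hat w\|_\infty\le\varepsilon^2,\qquad \|w-\hat w\|_z\le\varepsilon^3,\qquad \|w\|_\infty\le\varepsilon,\qquad \|w\|_z\le\varepsilon^2. \tag{11}
$$

Take $C=Z^{-\theta/2}DB$ in Lemma 4.1. By part (a), the hypothesis of part (b) holds with $K:=1+4\varepsilon\ge\exp(2\varepsilon)(1+\varepsilon)$. With $h$ as in that lemma,

$$
F:=\frac{\tau(x^+,s^+,z^+)-z^+}{z}=\frac f2+h-\phi .
$$

*The maximum norm.* We have $|w_j+\theta f_j/2|\le\varepsilon/2+3\varepsilon^2$ and $|h_j-K_jw_j|+|\phi_j|\le2\varepsilon^2$. Therefore

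$$
|F_j|\le(1-\theta K_j)\frac\varepsilon2+K_j\Big(\frac\varepsilon2+3\varepsilon^2\Big)+2\varepsilon^2\le\Big(1-\frac\theta2+8\varepsilon\Big)\varepsilon, \tag{12}
$$

since the middle expression is largest at $K_j=1+4\varepsilon$.

*The weighted norm.* Lemma 4.1(b) gives $\|h-w/2\|_z\le(\frac12+4\varepsilon)\|w\|_z$. With (11), this yields

$$
\|F\|_z\le\tfrac12\big(\|f+\hat w\|_z+\|\hat w\|_z\big)+6\varepsilon^3 .
$$

Let $h^{(1)}:=f/2$ and $h^{(2)}:=\bar p-\bar q$. Both have $z$-norm at most $R$, and

$$
f+\hat w=(2-\theta)h^{(1)}+h^{(2)},\qquad \hat w=h^{(2)}-\theta h^{(1)}.
$$

By Cauchy–Schwarz,

$$
\begin{aligned}
\tfrac14\big(\|f+\hat w\|_z+\|\hat w\|_z\big)^2
&\le\tfrac13\|f+\hat w\|_z^2+\|\hat w\|_z^2\\
&=\tfrac43\Big[(1-\theta+\theta^2)\|h^{(1)}\|_z^2+(1-2\theta)(h^{(1)})^TZh^{(2)}+\|h^{(2)}\|_z^2\Big]\\
&\le4R^2\big(1-\theta+\theta^2/3\big)\le4R^2(1-\theta/3)^2 .
\end{aligned}
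$$

Hence

$$
\|F\|_z\le2R\Big(1-\frac\theta3\Big)+6\varepsilon^3\le\Big(1-\frac\theta3+15\varepsilon\Big)\varepsilon^2. \tag{13}
$$

Since $\theta\ge100\varepsilon$, the final factors in parentheses in (12) and (13) are at most $1-\varepsilon$. The new residual is $f^+=Fz/z^+$, and $z^+\ge(1-\varepsilon)z$. So

$$
\|f^+\|_\infty\le\frac{\|F\|_\infty}{1-\varepsilon}\le\varepsilon,\qquad \|f^+\|_{z^+}\le\frac{\|F\|_z}{\sqrt{1-\varepsilon}}\le\varepsilon^2. \qquad\square
$$

For Algorithm B the usual two-norm argument (compare [MTY93]) suffices, because it applies to any splitting.

**Lemma 4.5.** *The iterates of Algorithm B lie in $\mathcal N_2(\beta)$.*

**Proof:** If $(x,s)\in\mathcal N_2(\beta)$, then $v_j\ge\sqrt{(1-\beta)\mu}$ for all $j$, and

$$
\|d\|\le\delta\beta\sqrt{\frac\mu{1-\beta}}+\delta\beta\sqrt\mu\le\frac\beta2\sqrt{(1-\beta)\mu}.
$$

Thus $v+p$ and $v+q$ are positive. Moreover $\|pq\|\le\|d\|^2/2\le\delta\beta^2\mu/2\le\rho\delta\beta\mu$. By (3),

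$$
\|\tilde x\tilde s-\rho\mu e\|=\|\rho(1-\delta)(xs-\mu e)+pq\|\le\beta\rho\mu=\beta\,\tilde x^T\tilde s/n .
$$

The neighborhood inequality is unaffected by positive rescaling of $\tilde x$ and $\tilde s$, and Lemma 3.1(b) gives feasibility. $\square$

**Theorem 4.1.** *Make the assumptions of Section 2. Fix $\beta\in(0,1)$, let $t\ge1$, and suppose the starting pair satisfies $\min\{E_P^0,E_D^0\}\le2^t$. The implied constants below depend only on $\beta$.*

*(a) From any such pair in $\mathcal N_\infty^-(\beta)$, Algorithm A stays in $\mathcal N_\infty^-(\beta)$ and is strictly monotone in both objectives. It reaches $x^Ts\le2^{-t}$ in*

$$
O\big(\sqrt r\,\ell^{5/2}(t+\ell)\big)
$$

*iterations, and this bound is $O(\sqrt n\,t)$. After the first $O(\sqrt r\,\ell^{7/2})$ iterations, every iteration multiplies each of $E_P$ and $E_D$ by at most $1-\Omega(1/(r\ell^5))$.*

*(b) From any such pair in $\mathcal N_2(\beta)$, Algorithm B stays in $\mathcal N_2(\beta)$ and is strictly monotone in both objectives. It reaches $x^Ts\le2^{-t}$ in at most $\lceil8\sqrt n\,(t+1)/(\beta(1-\beta))\rceil$ iterations. Every iteration multiplies each of $E_P$ and $E_D$ by at most*

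$$
1-\frac{\beta^2(1-\beta)^2}{64\,n}.
$$

**Proof:** In both cases strict monotonicity follows from Theorem 3.1, using Lemma 4.4 or Lemma 4.5.

(a) By (8) and Lemma 4.2(a),

$$
x_js_j=\pi(a_j+\lambda z_j)\ge(1-\beta)\pi(g_0+\nu\lambda)/n=(1-\beta)\mu ,
$$

so the iterates lie in $\mathcal N_\infty^-(\beta)$.

Let $M_k:=\nu\lambda_k/g_0$. Each iteration multiplies $\sqrt\lambda+\sqrt{\lambda_*}$ by at least $1+\alpha/2$. Also, by $\nu/n\ge\kappa$ and (7),

$$
\frac{\nu\lambda_*}{g_0}\ge\frac{(1-\beta)\kappa}{2+2\kappa}\ge(1-\beta)\exp(-\ell).
$$

Therefore

$$
M_k\ge(1-\beta)\exp(-\ell)\big((1+\alpha/2)^k-1\big)^2. \tag{14}
$$

By (9), the first $k$ steps have $T=\frac12\ln(1+M_k)$ in Theorem 3.1. If $M_k\ge1$, then

$$
\sinh^2T=\frac{M_k^2}{4(1+M_k)}\ge\frac{M_k}8,\qquad\text{so}\qquad g_k\le\frac{2^{t+3}}{M_k}.
$$

By (14), the algorithm stops within $O((t+\ell)/\alpha)$ iterations, and $1/\alpha=O(\sqrt r\,\ell^{5/2})$. Since $\sqrt r=2\sqrt n\exp(-\ell/2)$, this is $O(\sqrt n\,t)$. By Lemma 4.2(c), counting the initial loop would not change these bounds.

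Finally, $M_k\ge1$ after $O(\ell/\alpha)$ iterations. From then on, (9) and $\lambda^+\ge(1+2\alpha)\lambda$ give $\rho\ge1+\alpha$. The one-step factor in Theorem 3.1 is then at most $1-\alpha^2/9$.

(b) After $k$ steps, $T\ge k(1-\rho)/2=k\beta(1-\beta)/(8\sqrt n)$. Once $T\ge t+1$ we have $\sinh T\ge2^t$, and Theorem 3.1 gives $g_k\le2^{-t}$. The one-step factor is at most $1-(1-\rho)^2/4$, which is the stated value. $\square$

## 5 Sharpness and general cones

The primal directions of [MTT92] are $dx(\gamma)=D(\gamma\mu e/v-v)_U$, where $\gamma$ is the centering parameter. If $x=s=c=e$, they reduce to $-(1-\gamma)e_U$.

At such a point, steps of size at most one with $\gamma\in[0,1]$ guarantee no fixed fraction of the primal error, even for fixed $n$. To see this, let $U$ be spanned by a unit vector $h$ with $e^Th=\varsigma>0$ small. Then $e-h$ is feasible, so $E_P\ge\varsigma$, whereas the step gains at most $\|e_U\|^2=\varsigma^2$. Hence the algorithms of [MTT92] have no per-iteration rate like that of Theorem 4.1(b). Longer steps cannot improve the order of our rate.

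**Proposition 5.1.** *For each $n\ge3$ there is a problem satisfying our assumptions, with a point on its central path, at which every feasible step along any $dx(\gamma)$ has $\Delta_P\le3E_P/(n+1)$. The step of Algorithm B from this point obeys the same bound.*

**Proof:** Let

$$
h:=\big(\tfrac25,-\tfrac15,0,\dots,0\big)^T,\qquad x':=\big(0,\tfrac{5n-1}6,0,\dots,0\big)^T.
$$

Choose $A$ with null space $U=\operatorname{span}\{h,x'-e\}$, and put $b:=Ae$ and $x=s=c:=e$. The vector $e-h$ is orthogonal to both $h$ and $x'-e$. So $e_U=h$, and both $e_U$ and $e_\perp$ are nonzero.

As $x'$ is feasible, $E_P\ge(n+1)/6$. A point $e-\varsigma h$ is feasible only if $\varsigma\le5/2$, and its gain is $\varsigma/5\le1/2$. In Algorithm B the vector $d$ is here a multiple of $v$, so its primal displacement is also a multiple of $e_U$. $\square$

We now replace $x\ge0$ and $s\ge0$ by $x\in\mathcal K$ and $s\in\mathcal K^*$. Here $\mathcal K$ is a closed, convex, pointed cone with nonempty interior, and $\mathcal K^*$ is its dual. We keep the assumptions on $A$, $b$ and $c$, and $\mathcal F_0$ now denotes the strictly feasible pairs. Lemmas 3.1 and 3.2 and Theorem 3.1 use no componentwise operation. They hold with the same proofs for any symmetric positive definite $D$ satisfying (2).

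Let $\Phi$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, with $\vartheta\ge1$. In the rest of this section, $\|\cdot\|_x$ and $\|\cdot\|_x^*$ are the norms defined by $\Phi''(x)$ and its inverse. We use the following standard facts [NN94, Re01], valid for $x\in\operatorname{int}\mathcal K$.

1. $\Phi''(x)x=-\Phi'(x)$ and $x^T\Phi'(x)=-\vartheta$. The maps $\Phi'$ and $\Phi''$ are homogeneous of degrees $-1$ and $-2$.
2. If $\varsigma:=\|h\|_x<1$, then $x+h\in\operatorname{int}\mathcal K$ and $\|\cdot\|^*_{x+h}\le\|\cdot\|_x^*/(1-\varsigma)$. Moreover $\|\Phi'(x+h)-\Phi'(x)-\Phi''(x)h\|_x^*\le\varsigma^2/(1-\varsigma)$.
3. If $\|s+\Phi'(x)\|_x^*<1$, then $s\in\operatorname{int}\mathcal K^*$.

Put $\mu:=g/\vartheta$ and $\psi:=s/\mu+\Phi'(x)$, and let

$$
\mathcal N_\Phi:=\{(x,s)\in\mathcal F_0:\|\psi\|_x^*\le0.1\}.
$$

For the orthant with its logarithmic barrier, this is $\mathcal N_2(0.1)$. Following Tunçel [Tu01] and Myklebust and Tunçel [MT14], we obtain a scaling from a low-rank correction of the Hessian:

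$$
H:=\Phi''(x)-\frac{\psi\,\Phi'(x)^T+\Phi'(x)\,\psi^T}{\vartheta},\qquad D:=(\mu H)^{-1/2}.
$$

**Theorem 5.1.** *Let $t\geq 1$, and let $(x^0,s^0)\in\mathcal N_\Phi$ satisfy $\min\{E_P^0,E_D^0\}\le2^t$. With $\rho:=1-0.1/\sqrt\vartheta$, take at each iteration the projective step for $d:=-D(s+\rho\mu\Phi'(x))$. Then the iterates stay in $\mathcal N_\Phi$, and both objectives are strictly monotone. Every iteration multiplies each error by at most $1-1/(400\vartheta)$, and the gap is at most $2^{-t}$ after $O(\sqrt\vartheta\,t)$ iterations.*

**Proof:** Let $(x,s)\in\mathcal N_\Phi$. By fact 1, $\psi^Tx=0$ and $\|\Phi'(x)\|_x^*=\sqrt\vartheta$, and $\psi$ is orthogonal to $\Phi'(x)$ in the inner product of $\|\cdot\|_x^*$. Hence

$$
0.9\,\Phi''(x)\preceq H\preceq1.1\,\Phi''(x),\qquad Hx=s/\mu .
$$

So $D$ is well defined and satisfies (2). Since $v^Td=(\rho-1)g$, the ratio of $d$ is $\rho$.

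We have $d=\mu D\big((1-\rho)\Phi'(x)-\psi\big)$, so $\|d\|^2\le0.02\,\mu/0.9$. For $h:=Dp=\tilde x-x$, this gives

$$
\|h\|_x^2\le\frac{\|p\|^2}{0.9\,\mu}\le\frac{0.02}{0.81}<0.16^2 .
$$

Thus $\tilde x\in\operatorname{int}\mathcal K$. From $q=d-p$ we get $\tilde s=-\rho\mu\Phi'(x)-\mu Hh$. Therefore

$$
\frac{\tilde s}{\rho\mu}+\Phi'(\tilde x)=\big[\Phi'(x+h)-\Phi'(x)-\Phi''(x)h\big]+\big(\Phi''(x)-H/\rho\big)h .
$$

As $0.9\le\rho<1$, we have $0.9\,\Phi''(x)\preceq H/\rho\preceq\frac{11}9\Phi''(x)$. By fact 2,

$$
\Big\|\frac{\tilde s}{\rho\mu}+\Phi'(\tilde x)\Big\|^*_{\tilde x}\le\frac1{0.84}\Big(\frac{0.16^2}{0.84}+\frac29\cdot0.16\Big)<0.1 .
$$

Fact 3 gives $\tilde s\in\operatorname{int}\mathcal K^*$. Since $\tilde x^T\tilde s/\vartheta=\rho\mu$, the trial point satisfies the inequality defining $\mathcal N_\Phi$. By fact 1, this inequality is invariant under separate positive rescalings of $x$ and $s$. So $(x^+,s^+)\in\mathcal N_\Phi$ by Lemma 3.1(b). The remaining claims follow from Theorem 3.1, as in the proof of Theorem 4.1(b). $\square$

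## 6 Concluding remarks

An iteration of Algorithm A needs two factorizations, one for the step and one for the leverage scores. With dense linear algebra it costs $O(nr^2)$ operations, the same order as a Newton step. If $m>n-m$, a null-space basis of $A$ is computed once beforehand. For sparse problems the leverage scores may be the larger expense.

Our steps are prescribed and our constants are conservative, so we make no claim about practical speed. Theorem 3.1, however, requires only that the ratios be positive and different from one and that the iterates remain interior. A line search may therefore be used to choose $d$ without endangering either objective.
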